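# FINDING THE ACTIVE COORDINATES OF A SPARSE FUNCTION IN FEW ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f:[0,1]^d\to\mathbb R$ be a smooth function of $k$ unknown coordinates, whose active partial derivatives are bounded by one and have $L_1$ norm at least $1/\kappa$. We ask how many samples are needed to find these coordinates if the samples are ordered in $r$ successive batches. For every fixed $r\ge2$ the answer is
$$\kappa+k\,\kappa^{1/r}+\sqrt k\,\kappa^{r/(2r-2)},$$
up to logarithmic factors. The upper bound is attained by a randomised finite difference scheme whose step size is independent of $d$. The lower bound holds for all randomised algorithms, even with exact function values.

**Index Terms:** sparse functions, variable selection, rounds of adaptivity, randomised algorithm, lower bounds

## 1. INTRODUCTION

Suppose that each value of a function $f$ comes from a lengthy experiment. Many experiments can run side by side, but we can wait for their outcomes only a few times. An *algorithm with $r$ rounds* therefore chooses $r$ batches of sample points, each of which may depend on the values obtained in the earlier batches.

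We study such algorithms for the functions considered by Schnass and Vybíral [1], namely
$$f(x)=g(x_I),\qquad I\subset[d]=\{1,\dots,d\},\quad |I|=k. \tag{1}$$
Here $f$ is twice continuously differentiable on $(-\bar\epsilon,1+\bar\epsilon)^d$ and, for $i,j\in I$,
$$\|\partial_if\|_\infty\le1,\qquad \int_{[0,1]^d}|\partial_if|\ge\frac1\kappa,\qquad \|\partial_i\partial_jf\|_\infty\le C_2. \tag{2}$$
The parameters are known and the task is to find $I$. The number $\kappa$ is the ratio $C_1/\alpha$ of [1]. It is large when some variable matters only on a small part of the cube.

The algorithm of [1] uses one round and, apart from logarithms, $k\kappa^4$ samples. Its cost is a product: the number of base points times the number of directional derivatives at each of them. How many rounds does it take to turn this product into a sum? We answer this by determining the whole trade-off between rounds and samples.

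We begin with the related literature. Sampling schemes for functions of few variables and their relatives are given in [2, 3, 4, 5]. To our knowledge, no such trade-off is known for them. For Boolean functions of $k$ variables, two rounds come within a factor polynomial in $k$ of the fully adaptive cost, which is exponential in $k$ [6].

Two results from other areas are closer to ours. Andoni, Kamma, Krauthgamer and Price [7] recover a sparse matrix from linear measurements of single columns. They use logarithmically many rounds and show that one round is much more expensive. We meet the same measurements, but want only the non-zero rows, which may be full. Braverman and Oshman [8] show that set disjointness for $\kappa$ players and a universe of size $k$ costs about $k\kappa^{1/r}$ bits in $r$ rounds on a shared blackboard. This is the analogue of our second term. Their players know their own sets, whereas we must pay to learn where something new can be found. This is the source of the third term.

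Several of our tools are borrowed. The screening step is a variant of CountSketch [9], and the survey step adapts priority and precision sampling [10, 11]. Freezing the coordinates already found is common in adaptive sparse recovery [12, 13], as is the use of a Gaussian background in lower bounds [14]. The new ingredients are a pilot run on a random subset of the coordinates and a round by round lower bound based on leverage scores.

## 2. ALGORITHM

We first explain the idea. As in [1], draw independent uniform points $x^1,\dots,x^m\in[0,1]^d$ and put
$$X_{i\nu}=|\partial_if(x^\nu)|,\qquad v_\nu(U)=\sum_{i\in U}X_{i\nu}\quad (U\subset[d]).$$
If $m$ is slightly larger than $\kappa$, the non-zero rows of $X$ are very likely those in $I$. Examining all columns at once costs about $km$ samples. However, after $u$ columns have been examined, the undiscovered coordinates contribute only about $k/u$ to a typical further column. This suggests examining geometrically growing sets of columns while freezing the known coordinates.

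The difficulty is that the undiscovered mass may be spread very unevenly over the columns. To distribute the samples of the last round we must know where this mass lies, and we must measure this while round $r-1$ is still removing coordinates. We therefore run a second, faster copy of the procedure on a random fraction of the coordinates. This *pilot* finishes one round early and uses the spare round to locate the remaining mass.

Let $r\ge2$ and $L\ge1$, and let $C_0$ be a large absolute constant. We set
$$\ell=\lceil C_0(L+\log(rk\kappa))\rceil,\qquad \ell_d=\ell+\lceil\log d\rceil,\qquad m=\lceil3\kappa\ell\rceil,$$
$$W=\max(k,m),\qquad \epsilon=\min\Big(\frac{\bar\epsilon}{2W},\frac1{8k^2W^2C_2}\Big). \tag{3}$$
The algorithm is built from four procedures, each call using fresh randomness. The first three take one round.

**Screening** at $x^\nu$, with weights $w\in[0,W]^d$ and capacity $s\ge1$. Put $\pi=1/(256\lceil s\rceil)$ and repeat the following test $16\ell_d/\pi$ times. Draw independent $\delta_i$, equal to $\pm1$ with probability $\pi/2$ each and to $0$ otherwise. With $\varphi_i=\delta_iw_i$, compute
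$$y=\frac{f(x^\nu+\epsilon\varphi)-f(x^\nu)}{\epsilon}.$$
If $|y|>1/2$, give a vote to every $i$ with $\delta_i\ne0$. Return the set of coordinates with at least $2\ell_d$ votes. The cost is $\mathcal O(s\ell_d)$ samples.

**Survey** of $U\subset[d]$ at $x^\nu$, with resolution $t\ge1$. Draw independent uniform $\xi_i\in(0,1]$. For $a=0,\dots,\lceil\log_2k\rceil$, let $V_a$ be the result of a screening with capacity $3t\ell^2$ and weights $w_i=\min(k,2^{-a}/\xi_i)$ on $U$, zero elsewhere. For a set $J$, which may be supplied afterwards, the survey reports
$$M(J)=\min_a\,2^{a+1}\big(|V_a\setminus J|+2\ell\big)$$
as a bound for $v_\nu(U\setminus J)$. The cost is $\mathcal O(t\ell^3\ell_d)$.

**Pass** over $U$ at level $u\in[1,m]$, with bounds $M^\nu\ge1$. At every $x^\nu$ with $\nu\le u$, perform a screening with weights $(u/\nu)\mathbf 1_U$ and capacity $uM^\nu/\nu$. Return the union of the results. The cost is
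$$\mathcal O\Big(\ell_d\,u\sum_{\nu\le u}M^\nu/\nu\Big). \tag{4}$$

**Sweep** of $S\subset[d]$ in $q$ rounds, with ratio $\lambda\ge1$ and sparsity bound $K$. Start with $J_0=\emptyset$ and $M_1^\nu=K$. In round $j$, pass over $S\setminus J_{j-1}$ at level $\lambda^j$ with bounds $M_j^\nu$, and add the result to $J_{j-1}$ to obtain $J_j$. If $j<q$, survey $S\setminus J_{j-1}$ in the same round, with resolution $\lambda$, at every $x^\nu$ with $\nu\le\lambda^{j+1}$. Let $M_{j+1}^\nu$ be the report for $J_j$. Return $J_q$.

Now put
$$\rho=m^{1/r},\qquad \sigma=(m/16)^{1/(r-1)},\qquad t=\max\big(1,\sqrt{k\sigma/m}\big).$$
Let $P\subset[d]$ contain each coordinate independently with probability $1/t$. The algorithm runs as follows.

- In rounds $1,\dots,r-1$, sweep $[d]$ with ratio $\rho$ and sparsity bound $k$. Call the result $J$.
- In rounds $1,\dots,r-2$, independently sweep $P$ with ratio $\sigma$ and sparsity bound $K'=2k/t+\ell$. Call the result $J'$. It is empty if $r=2$.
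- In round $r-1$, survey $P\setminus J'$ at all $m$ points with resolution $t$. Let $\widetilde M^\nu$ be the reports for $J$.
- In round $r$, pass over $[d]\setminus J$ at level $m$ with bounds $2t(\widetilde M^\nu+\ell)$. Output the result together with $J$.

The analysis has to control three probabilities:

1. that the base points reveal every active coordinate, and leave little undiscovered mass at each level;
2. that each screening separates the large entries from the small ones;
3. that the surveys bound the remaining mass without overestimating it by much.

They give the first half of our main result, in which we write
$$\Psi_r(k,\kappa)=\kappa+k\,\kappa^{1/r}+\sqrt k\,\kappa^{r/(2r-2)}.$$

**Theorem 1.** *Let $r\ge2$.*

*(a) For every $f$ satisfying (1) and (2), with probability at least $1-e^{-L}$ the above algorithm finds $I$ in $r$ rounds from*
$$\mathcal O\big(r\,\Psi_r(k,\kappa)\,\ell^4(\ell+\log d)\big) \tag{5}$$
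*samples, where $\ell=\mathcal O(L+\log(rk\kappa))$.*

*(b) Let $k\ge2$, $d\ge2k$ and $\kappa\ge C$. Assume either that $C_2\ge C\kappa$, or that $C_2\ge C\log\kappa$ and $k\ge2\log_2\kappa$. If a randomised algorithm with $r$ rounds and at most $n$ samples finds $I$ with probability at least $2/3$ for every $f$ satisfying (1) and (2), then*
$$n\ge\frac{c\,\Psi_r(k,\kappa)}{r^4\log(k\kappa)}.$$

The constants $c,C>0$, and those in the $\mathcal O$ notation, are absolute. Aborting the algorithm when it reaches (5) turns this into a worst case bound. Consequences are discussed in Section 4.

## 3. PROOF

For part (a) we use the following form of Chernoff's bound.

**Proposition 1.** *Let $Z$ be a sum of independent random variables with values in $[0,1]$, and let $b>0$. Then each of the inequalities*
$$Z<2\,\mathbb EZ+b,\qquad Z>\tfrac12\mathbb EZ-b$$
*fails with probability at most $e^{-b}$.*

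This follows from Markov's inequality and $\mathbb Ee^{\pm Z}\le\exp((e^{\pm1}-1)\mathbb EZ)$. Unless stated otherwise we take $b=\ell$, and we add up the failure probabilities at the end. By the choice of $C_0$ we may assume $m\ge16$, $\sum_{\nu\le m}1/\nu\le\ell$ and $1+\log(2k^2)\le\ell$.

**The base points.** For $u\ge1$ define
$$B(u)=\{i:\ X_{i\nu}>\nu/u\ \text{ for some }\nu\le m\}.$$
These sets increase with $u$ and lie in $I$, and $B(1)=\emptyset$.

Fix $u\in[1,m]$ and $i\in I$, and write $\alpha_i=\mathbb EX_{i1}\ge1/\kappa$. The number of $\nu$ with $X_{i\nu}>\nu/u$ has expectation
$$\sum_{\nu\le m}\mathbb P(uX_{i1}>\nu)\ge u\alpha_i-1.$$
Outside the exceptional event of Proposition 1, $i\notin B(u)$ therefore implies $u\alpha_i<2\ell+1\le3\ell$. In particular,
$$B(m)=I. \tag{6}$$
The sum $\sum_\nu\min(1,uX_{i\nu}/\nu)$ has expectation at most $u\alpha_i\ell$, so by Proposition 1 it is less than $2u\alpha_i\ell+\ell$. If $i\notin B(u)$, this bound is at most $7\ell^2$ and no term of the sum is truncated. Summing over $i$ gives
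$$\sum_{\nu\le m}\frac{v_\nu(U)}{\nu}\le\frac{7\ell^2\,|U\cap I|}{u}\qquad\text{for all $U$ with }U\cap B(u)=\emptyset. \tag{7}$$
We require these statements only for $u\in\{1,\rho,\dots,\rho^r\}\cup\{1,\sigma,\dots,\sigma^{r-2}\}$. Together they fail with probability $\mathcal O(rk)e^{-\ell}$. From now on the base points are fixed.

**Screenings and surveys.** The next two lemmas deal with the second and third probability.

**Lemma 1.** *Put $z_i=w_i\partial_if(x^\nu)$. With probability at least $1-e^{-\ell}$, the result $V$ of a screening contains $\{i:|z_i|\ge1\}$ and, provided that $\sum_i\min(1,|z_i|)\le s$, is contained in $\{i:|z_i|>1/4\}$.*

*Proof.* By Taylor's formula and (3), $y$ differs from $\sum_j\delta_jz_j$ by at most $\epsilon k^2W^2C_2/2\le1/16$. We use only that the difference is at most $1/8$.

Let $|z_i|\ge1$. Whatever the other $\delta_j$ are, one of the choices $\delta_i=\pm1$ gives $|\sum_j\delta_jz_j|\ge1$. Hence $i$ expects at least $8\ell_d$ votes.

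Let $|z_i|\le1/4$. A vote for $i$ requires both $\delta_i\neq0$ and
$$\sum_{j\ne i}|\delta_j|\min(1,|z_j|)>1/8.$$
These events are independent. Under the proviso, the second has probability at most $8\pi s\le1/32$ by Markov's inequality. Hence $i$ expects at most $\ell_d/2$ votes.

Proposition 1 with $b=\ell_d$ and a union bound over $i$ finish the proof. ∎

Consequently, if its screenings succeed and $M^\nu\ge v_\nu(U)$ for all $\nu\le u$, a pass over $U$ at level $u$ returns a set $V$ with
$$U\cap B(u)\subset V\subset B(4u). \tag{8}$$

**Lemma 2.** *For every fixed $J$, with probability $1-\mathcal O(\ell)e^{-\ell}$ a survey satisfies*
$$v_\nu(U\setminus J)\le M(J)\le16\big(v_\nu(U\setminus J)+v_\nu(U)/t+\ell\big).$$

*Proof.* Write $v_i=X_{i\nu}$ and $v=v_\nu$, and consider the screening with index $a$. If $i\in U$ and $v_i\ge1/k$, then $\mathbb P(|z_i|\ge1)=2^{-a}v_i$. The entries smaller than $1/k$ sum to at most one. So Lemma 1 and Proposition 1 give
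$$|V_a\setminus J|>2^{-a-1}\big(v(U\setminus J)-1\big)-\ell$$
for every $a$, whether or not the capacity is exceeded. This proves the first inequality.

For the second, take the least $a\ge0$ with $2^a\ge v(U)/(t\ell)$. It lies in the permitted range because $v(U)\le k$. For $i\in U$,
$$\mathbb E|z_i|=2^{-a}v_i\big(1+\log(2^ak)\big)\le\ell\,2^{-a}v_i.$$
Proposition 1 gives $\sum_i\min(1,|z_i|)\le3t\ell^2$, so $V_a\subset\{i:|z_i|>1/4\}$. Since $\mathbb P(|z_i|>1/4)\le4\cdot2^{-a}v_i$, it also gives
$$|V_a\setminus J|\le8\cdot2^{-a}v(U\setminus J)+\ell.$$
Thus $M(J)\le16v(U\setminus J)+6\ell\,2^a$, and $2^a\le1+2v(U)/(t\ell)$. ∎

In the algorithm, the set for which a survey reports never depends on the randomness of that survey. Lemma 2 thus applies conditionally to every survey.

**The sweeps.** Both sweeps have $\lambda^{q+1}\le m$. Both have $|S\cap I|\le K$, in the case of the pilot by Proposition 1. Induction on $j$, using (8) and Lemma 2, gives $M_j^\nu\ge v_\nu(S\setminus J_{j-1})$ and
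$$S\cap B(\lambda^j)\subset J_j\subset B(4\lambda^j). \tag{9}$$
By (4), the first pass costs $\mathcal O(K\lambda\ell\ell_d)$. For the later ones, Lemma 2, (7) and (9) yield
$$\lambda^{j+1}\sum_{\nu\le\lambda^{j+1}}\frac{M_{j+1}^\nu}\nu\le16\lambda^{j+1}\Big(\frac{7\ell^2K}{\lambda^j}+\frac{7\ell^2K}{\lambda\cdot\lambda^{j-1}}+\ell^2\Big)=\mathcal O\big(\ell^2(K\lambda+m)\big).$$
The surveys of round $j<q$ cost $\mathcal O(\lambda^{j+2}\ell^3\ell_d)=\mathcal O(m\ell^3\ell_d)$. Each round of a sweep therefore costs
$$\mathcal O\big((K\lambda+\ell m)\,\ell^2\ell_d\big). \tag{10}$$

**The last two rounds.** We have $4\sigma^{r-2}\le\rho^{r-1}$. For $r=2$ this says $m\ge16$, and for $r\ge3$ the left side is at most $m^{(r-2)/(r-1)}$. By (9),
$$J'\subset B(4\sigma^{r-2})\subset B(\rho^{r-1})\subset J.$$
Hence $(P\setminus J')\setminus J=P\setminus J$, and Lemma 2 gives $\widetilde M^\nu\ge v_\nu(P\setminus J)$. Since $P$ is independent of $J$, Proposition 1 gives
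$$v_\nu([d]\setminus J)\le2t\big(v_\nu(P\setminus J)+\ell\big)\le2t(\widetilde M^\nu+\ell).$$
By (8) and (6), the output is exactly $I$.

The surveys of round $r-1$ cost $\mathcal O(mt\ell^3\ell_d)$. For the last pass, Lemma 2 and (7) show that
$$mt\sum_{\nu\le m}\frac{\widetilde M^\nu+\ell}\nu=\mathcal O\Big(\ell^2mt\Big(\frac{K'}{\rho^{r-1}}+\frac{K'}{t\sigma^{r-2}}+1\Big)\Big)=\mathcal O\big(\ell^2(tK'\rho+K'\sigma+mt)\big).$$
Here $tK'\rho\le2k\rho+\ell mt$. Also $K'\sigma\le2mt+\ell m$, because $t^2\ge k\sigma/m$. Together with (10), the total cost is
$$\mathcal O\big(r(k\rho+mt)\,\ell^3\ell_d\big).$$
This gives (5), since
$$k\rho+mt\le k\rho+m+\sqrt{km\sigma}\le\Psi_r(k,m)=\mathcal O\big(\ell\,\Psi_r(k,\kappa)\big).$$
The exceptional events have total probability $\mathcal O(r(k+m\ell))e^{-\ell}$, which is at most $e^{-L}$ for large $C_0$. Part (a) is proved.

**A matrix problem.** For part (b), we first prove a lower bound for matrices and then embed them into functions. Call a $d\times m$ matrix *admissible* if it has exactly $k$ non-zero rows and its non-zero entries have modulus in $[1/4,3/4]$. A *query* returns the exact value of a linear functional of one column.

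**Proposition 2.** *Let $k,m\ge1$, $d\ge2k+1$ and $r\ge2$. Suppose that a randomised algorithm with $r$ rounds and at most $n$ queries finds the non-zero rows of every admissible matrix with probability at least $2/3$. Then*
$$n\ge\frac{c\,\Psi_r(k,m)}{r^4\log(2km)}.$$

To prepare the proof, put
$$G^2=8\log(40km),\qquad\Gamma=G^2+1,\qquad\eta=\frac1{400r^2\Gamma},\qquad\beta=\frac{20r}\eta.$$
Thus $\beta=\mathcal O(r^3\log(2km))$. For $\Omega\subset[d]\times[m]$, the *random matrix on $\Omega$* vanishes outside $\Omega$. On $\Omega$ it has independent entries $\pm G+Z$, with a fair sign and an independent standard Gaussian $Z$.

If $\Omega$ meets exactly $k$ rows, this matrix divided by $2G$ is admissible with probability at least $1-2kme^{-G^2/8}=0.95$. For any distribution of such $\Omega$, fixing the randomness of the algorithm therefore gives a deterministic algorithm with success probability above $0.6$. It suffices to consider those.

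View each query as a $d\times m$ array supported in one column. Given a list of queries, restrict them to $\Omega$ and let $\Pi$ be the orthogonal projection of $\mathbb R^\Omega$ onto their span. The *leverage* of $T\subset\Omega$ is
$$\operatorname{lev}(T\,|\,\Omega)=\sum_{e\in T}\Pi_{ee}.$$
It can only grow when queries are added. As $\Pi$ is block diagonal, the leverage of a position depends only on its own column of $\Omega$ and the queries to that column. The leverages in a column sum to at most the number of queries to it.

The next lemma says that entries of small leverage go unnoticed. We write $\|\mathbb P-\mathbb P'\|=\sup_E|\mathbb P(E)-\mathbb P'(E)|$.

**Lemma 3.** *Let a random variable $\omega$ determine disjoint sets of positions $\Omega$ and $T$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $\omega$ and the answers of the first $j$ rounds, for the random matrices on $\Omega$ and on $\Omega\cup T$ respectively. Let $\Lambda=\operatorname{lev}(T\,|\,\Omega\cup T)$ for the queries of these rounds. Then*
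$$\|\mathbb P-\mathbb P'\|\le\mathbb P(\Lambda>\eta)+\frac1{20r}.$$

*Proof.* Condition on $\omega$ and on the signs on $\Omega$, and restrict all queries to $\Omega\cup T$. Stop the algorithm just before a round that would raise the leverage of $T$ above $\eta$.

Let $\mathcal V$ be the span of the queries made by the stopped algorithm and $\Pi$ the projection onto it. Every $\phi\in\mathcal V$ satisfies $\phi_e^2\le\Pi_{ee}\|\phi\|_2^2$. Hence $\|\phi_T\|_2^2\le\eta\|\phi\|_2^2$ and $\|\phi\|_2^2\le2\|\phi_\Omega\|_2^2$. By the Gram–Schmidt process, dropping dependent queries, we may replace the queries one after another by equivalent ones $\phi^1,\phi^2,\dots$ whose restrictions to $\Omega$ are orthonormal. For $e\in T$,
$$\sum_a(\phi^a_e)^2=\max\{\phi_e^2:\ \phi\in\mathcal V,\ \|\phi_\Omega\|_2\le1\}\le2\Pi_{ee},$$
so that $\sum_a\|\phi^a_T\|_2^2\le2\eta$.

Suppose that the entries on $T$ form a fixed vector $w$. Given the earlier answers, the answer to $\phi^a$ is Gaussian with variance one, and its mean differs from that for $w=0$ by $\langle\phi_T^a,w\rangle$. By the chain rule, the laws $\mathbb Q_w$ of the stopped run have relative entropy
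$$D(\mathbb Q_0\,\|\,\mathbb Q_w)=\tfrac12\,\mathbb E_{\mathbb Q_0}\sum_a\langle\phi_T^a,w\rangle^2.$$
The actual entries on $T$ are independent and centred, with variance $\Gamma$. The average over $w$ is thus at most $\Gamma\eta$. By Pinsker's inequality and convexity, the stopped versions of $\mathbb P$ and $\mathbb P'$ are at distance at most $\sqrt{\Gamma\eta}=1/(20r)$.

For any event $E$, the event $E\cap\{\Lambda\le\eta\}$ is determined by $\omega$ and the stopped run. Hence $\mathbb P(E)\le\mathbb P(\Lambda>\eta)+\mathbb P'(E)+1/(20r)$. ∎

Note that $\Lambda$ is determined by $\omega$ and the answers of only the first $j-1$ rounds. This makes an induction possible.

A *block* is a set of positions $R\times H$, of height $|R|$ and width $|H|$. Whenever we draw blocks of given sizes, their row sets are uniformly random subject to being disjoint. Their column sets are uniform and independent of each other and of the row sets.

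Given $1\le q\le r$ and $h,b\ge1$, put $\gamma=\lfloor m^{1/q}\rfloor$. The *background* $\Omega$ consists of $b$ blocks of height $h$ for each of the widths $\gamma^q,\gamma^{q-1},\dots,\gamma$. It also contains one filler block of width one, whose height serves to adjust the number of non-zero rows.

**Lemma 4.** *Draw the background and one extra block of height $h$ and width $\gamma^{q-j}$, where $0\le j\le q$. Consider the joint law of all these blocks and the answers of the first $j$ rounds. Let $\Delta_j$ be the distance between its versions with the extra block absent from and present in the matrix. If $n\le b\gamma/\beta$, then $\Delta_j\le j/(10r)$.*

*Proof.* Clearly $\Delta_0=0$. For $j\ge1$, generate the extra block $R\times H$ by first drawing a block $R\times H^+$ of width $\gamma^{q-j+1}$ and then a uniform subset $H\subset H^+$ of size $\gamma^{q-j}$. Let $\mathbb P$ refer to the matrix on $\Omega$ and $\mathbb P^+$ to the matrix on $\Omega^+=\Omega\cup(R\times H^+)$. For the queries of the first $j$ rounds, put
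$$\Lambda=\operatorname{lev}\big(R\times H\,|\,\Omega\cup(R\times H)\big)=\operatorname{lev}(R\times H\,|\,\Omega^+).$$
As $\Lambda$ involves the answers of only $j-1$ rounds,
$$\mathbb P(\Lambda>\eta)\le\Delta_{j-1}+\mathbb P^+(\Lambda>\eta).$$

Under $\mathbb P^+$, the block $R\times H^+$ is exchangeable with $b$ blocks of the background, and exchanging them does not change $\Omega^+$. The total leverage is at most $n$, so this block has expected leverage at most $n/b$. Given $H^+$, the subset $H$ is independent of the run and of $\Omega^+$ and $R$. Therefore $\mathbb E^+\Lambda\le n/(b\gamma)\le1/\beta$, and
$$\mathbb P^+(\Lambda>\eta)\le\frac1{\beta\eta}=\frac1{20r}.$$
Lemma 3 now gives $\Delta_j\le\Delta_{j-1}+1/(10r)$. ∎

*Proof of Proposition 2.* We treat the three terms of $\Psi_r(k,m)$ in turn.

*First term.* Take a single block of height $k$ and width one. On the zero matrix the algorithm queries at most $n$ columns, and if the block avoids them the output is unchanged. So $0.6\le n/m+1/\binom dk\le n/m+1/3$, which gives
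$$n\ge m/4. \tag{11}$$
If $k<4r$, then $\Psi_r(k,m)\le12rm$ and we are done. Assume from now on that $k\ge4r$. Then a matrix with $k-1$ non-zero rows has at least $k+2\ge10$ zero rows.

*Second term.* Take $q=r$, $h=1$ and $b=\lfloor k/(2r)\rfloor$, and choose the filler so that the background has $k-1$ rows. Add an extra block consisting of one position. If this block is absent from the matrix, the algorithm names the correct $k$ rows with probability at most $0.1$. If $n\le b\gamma/\beta$, Lemma 4 bounds this probability by $0.2$ when the block is present. This is impossible, so
$$n>\frac{b\gamma}\beta\ge\frac{k\,m^{1/r}}{8r\beta}. \tag{12}$$

*Third term.* Take $q=r-1$ and $h=\lceil\beta n/m\rceil$. By (11), $h\le2\beta n/m$. If $h>k/(4r)$, then $n\ge km/(8r\beta)$, which is more than we need. Otherwise put
$$b=\Big\lfloor\frac k{2rh}\Big\rfloor\ge\frac{km}{8r\beta n}$$
and suppose that $n\le b\gamma/\beta$.

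Draw the background, an extra block $R\times\{\nu\}$ of height $h$, and a uniform row $i$ among those still unused. Since $rbh+1\le k$, we can choose the filler so that there are $k$ rows in all. Let $\mathbb P_0,\mathbb P_1,\mathbb P_2$ refer to the matrices on
$$\Omega,\qquad\Omega_1=\Omega\cup(R\times\{\nu\}),\qquad\Omega_2=\Omega_1\cup\{(i,\nu)\}.$$
Let $\Lambda=\operatorname{lev}(\{(i,\nu)\}\,|\,\Omega_2)$ for the queries of all $r$ rounds.

Under $\mathbb P_0$ the column $\nu$ is independent of the run, so it receives at most $n/m$ queries on average. Given the background, the run, $\nu$ and the set $R\cup\{i\}$, the row $i$ is uniform in that set. Hence
$$\mathbb E_0\Lambda\le\frac n{m(h+1)}\le\frac1\beta,\qquad\mathbb P_0(\Lambda>\eta)\le\frac1{20r}.$$
As $\Lambda$ involves the answers of only $r-1$ rounds, Lemma 4 gives $\mathbb P_1(\Lambda>\eta)\le0.1+1/(20r)$. Lemma 3 then gives $\|\mathbb P_1-\mathbb P_2\|\le0.15$ after all $r$ rounds.

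Under $\mathbb P_1$, the row $i$ is uniform among the zero rows, so the algorithm names the rows of $\Omega_2$ with probability at most $0.1$. Under $\mathbb P_2$ it therefore succeeds with probability at most $0.25$, a contradiction. Thus $n>b\gamma/\beta$, which implies
$$n^2\ge\frac{k\,m^{r/(r-1)}}{16r\beta^2}. \tag{13}$$
The proposition follows from (11), (12) and (13). ∎

**From matrices to functions.** We reserve $p\le k/2$ coordinates $z_1,\dots,z_p$ to select a column, and write $x=(z,y)$ with $y\in\mathbb R^{d-p}$. Let $m=\mu^p$ for an integer $\mu$. Take an admissible $(d-p)\times m$ matrix with $k-p$ non-zero rows, and index its columns $a_\nu$ by $\nu\in\{0,\dots,\mu-1\}^p$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ which is supported in $(0,1)$, equals one on $[\frac1{4p},1-\frac1{4p}]$, and has $\chi'=\mathcal O(p)$ and $\chi''=\mathcal O(p^2)$. Define
$$f(z,y)=\frac{c_1}{p\mu}\sum_\nu\Big(\prod_{j=1}^p\chi(\mu z_j-\nu_j)\Big)\sin\Big(p\mu\big(z_1+\dots+z_p+\langle a_\nu,y\rangle\big)\Big).$$
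The summands have disjoint supports, so each value of $f$ can be computed from one query. For a small absolute $c_1>0$ all first partial derivatives are bounded by one. The second partial derivatives are $\mathcal O(p\mu)$.

The product belonging to $\nu$ equals one on a box of volume at least $(1-\frac1{2p})^p/m\ge1/(2m)$. On this box, $\partial_{z_j}f$ and $\partial_{y_i}f$ equal $c_1$ and $c_1(a_\nu)_i$, respectively, times the cosine of the phase. As $z_1$ crosses the box, the phase runs through an interval of length at least $1/2$. The mean of $|\cos|$ over such an interval is bounded below by an absolute constant.

Hence the active coordinates of $f$ are the $z_j$ and the $y_i$ belonging to non-zero rows. Their partial derivatives have $L_1$ norm at least $c_0/m$, for an absolute $c_0\in(0,1]$.

If $C_2\ge C\kappa$, take $p=1$ and $\mu=\lfloor c_0\kappa\rfloor$. In the other case of the theorem, take $\mu=2$ and $p=\lfloor\log_2(c_0\kappa)\rfloor$. For large $C$, both choices give $1\le p\le k/2$ and $c_0\kappa/2\le m\le c_0\kappa$, and $f$ satisfies (1) and (2). Moreover $d-p\ge2(k-p)+1$. Proposition 2, with $k-p\ge k/2$ non-zero rows, now gives part (b). ∎

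## 4. CONCLUSION

We have determined, up to logarithmic factors, how many samples it takes to find the active coordinates in any fixed number $r\ge2$ of rounds. If $\kappa=k^\theta$, the optimal number grows like $k$ to the power
$$\max\Big(\theta,\ 1+\frac\theta r,\ \frac12+\frac{\theta r}{2r-2}\Big).$$
The table compares this exponent with that of the one round bound in [1].

| | bound of [1] | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\kappa=k$ | $5$ | $3/2$ | $4/3$ | $5/4$ |
| $\kappa=k^{3/2}$ | $7$ | $2$ | $13/8$ | $3/2$ |
| $\kappa=k^2$ | $9$ | $5/2$ | $2$ | $2$ |

For every $r$ the third term is strictly the largest on a non-empty range, namely
$$\frac{r(r-1)}{r^2-2r+2}<\theta<\frac{r-1}{r-2},$$
with no upper limit when $r=2$. So the rate $\kappa+k\kappa^{1/r}$, which one might expect by analogy with [8], is not the answer for any fixed number of rounds.

This settles the question from the introduction. If $\theta>1$, the cost falls to the sum $k+\kappa$, up to logarithms, exactly when $r\ge2+1/(\theta-1)$. Further rounds cannot lower the exponent, because (11) holds for any number of them. If $0<\theta\le1$, no fixed number of rounds reaches the sum, but $\mathcal O(\log\kappa)$ rounds do. In particular, two rounds are not enough for any $\theta>0$.

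Like the scheme in [1], ours needs no additional numerical precision as $d$ grows. The proof of Lemma 1 leaves room for an arbitrary error of size $\epsilon/32$ in each sample. By (3), $1/\epsilon$ is polynomial in $k$, $\kappa$ and $\ell$, and does not involve $d$.

We have not tried to optimise the logarithmic factors, and for bounded $\kappa$ those in [1] are smaller. Their exact form remains open, as does the question of whether the lower bound persists when $C_2$ is an absolute constant.

## 5. REFERENCES

[1] K. Schnass and J. Vybíral, "Compressed learning of high-dimensional sparse functions," in *Proc. ICASSP*, 2011.

[2] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Approximation of functions of few variables in high dimensions," *Constr. Approx.*, vol. 33, 2011.

[3] M. Fornasier, K. Schnass, and J. Vybíral, "Learning functions of few arbitrary linear parameters in high dimensions," *Found. Comput. Math.*, vol. 12, 2012.

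[4] H. Tyagi and J. Vybíral, "Learning general sparse additive models from point queries in high dimensions," arXiv:1801.08499, 2018.

[5] S. Foucart, "Sampling schemes and recovery algorithms for functions of few coordinate variables," *J. Complexity*, 2020.

[6] N. H. Bshouty and A. Costa, "Exact learning of juntas from membership queries," arXiv:1706.06934, 2017.

[7] A. Andoni, L. Kamma, R. Krauthgamer, and E. Price, "Batch sparse recovery, or how to leverage the average sparsity," arXiv:1807.08478, 2018.

[8] M. Braverman and R. Oshman, "A rounds vs. communication tradeoff for multi-party set disjointness," in *Proc. FOCS*, 2017.

[9] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[10] N. Duffield, C. Lund, and M. Thorup, "Sampling to estimate arbitrary subset sums," arXiv:cs/0509026, 2005.

[11] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms from precision sampling," arXiv:1011.1263, 2010.

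[12] P. Indyk, E. Price, and D. P. Woodruff, "On the power of adaptivity in sparse recovery," arXiv:1110.3850, 2011.

[13] Z. Chen, J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568, 2026.

[14] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," arXiv:1205.3518, 2012.
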